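\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fC}{\Delta_\cap}
\newcommand{\pC}{\Delta_{\mathcal P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\CF}{CF}

\title[Recognizing max-intersection-complete codes]{Lower Bounds for Recognizing Max-Intersection-Complete Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ruys de Perez, Matusevich, and Shiu gave a test for max-intersection-completeness that reads the maximal codewords of a neural code and its canonical form (equivalently, the factor complex of its complement). We show that the test's quadratic dependence on the lengths of these lists is optimal under the Strong Exponential Time Hypothesis, and we determine the cost of changing its input. Given the factor complex of the code itself, the problem is coNP-complete and, unconditionally, has no first-order criterion. Given arbitrary pseudomonomial generators of the neural ideal, it is $\PNP$-complete under randomized reductions, already in degree three.
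\end{abstract}

\maketitle

\section{Introduction}

A neural code $C\subset 2^{[n]}$ is \emph{max-intersection-complete} if it contains every intersection of one or more of its maximal codewords. Such codes are convex~\cite{CGIK}, which led Curto et al.~\cite{signatures} to ask how to detect them in the neural ideal $J_C$. Ruys de Perez, Matusevich, and Shiu~\cite{RMS} answered with a criterion on the canonical form $\CF(J_C)$, or equivalently on the factor complex $\fC(C')$ of the complement code. They turned the criterion into an algorithm, showed that it beats two brute-force methods on a family of codes, and noted its drawback: the canonical form must be known in advance~\cite[Remark~6.1]{RMS}.

Here we ask whether their algorithm can be made faster, and whether it can do without the maximal codewords, the complement, or the canonical form. Our main result answers all four questions. It refers to the Strong Exponential Time Hypothesis (SETH) and the $\forall\forall\exists$-OV hypothesis, both recalled in Section~\ref{sec:hyp}.

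\begin{theorem}\label{thm:intro}
Let $\varepsilon>0$. Consider the problem of deciding whether a code $C$ with $n$ neurons, $k$ maximal codewords, and $m=|\CF(J_C)|$ is max-intersection-complete.
\begin{enumerate}[(1)]
\item Given $\CF(J_C)$ and the maximal codewords, time $km\,n^{O(1)}$ suffices. Under SETH, time $(km)^{1-\varepsilon}n^{O(1)}$ does not.
\item Given only $\CF(J_C)$, time $m^3n^{O(1)}$ suffices. Under the $\forall\forall\exists$-OV hypothesis, time $m^{3-\varepsilon}n^{O(1)}$ does not.
\item Given the facets of $\fC(C)$, the problem is coNP-complete. Up to factors polynomial in the input size, time $2^{\min(k,n)}$ suffices. Under SETH, neither $2^{(1-\varepsilon)k}$ nor $2^{(1-\varepsilon)n}$ does.
\item Given pseudomonomials that generate $J_C$, the problem is in $\PNP$. It is $\PNP$-hard under randomized reductions, even for generators of degree at most three.
\end{enumerate}
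\end{theorem}

The upper bounds in (1) and (3) are attained by the algorithm and the two brute-force methods of~\cite{RMS}. So, under SETH, each of those three procedures has the best possible exponent for the input indicated. We also prove a limitation that needs no hypothesis. The criterion of~\cite{RMS} quantifies over the neurons, facets, and minimal prime-sets of $\fC(C')$, and no criterion of this form exists for $\fC(C)$ (Theorem~\ref{thm:FO}).

Part (4) is the least expected. The criterion of~\cite{RMS} is assembled from statements of the form ``every maximal codeword containing $\sigma$ contains $i$.'' Deciding one such statement from a generating set is $\Pi_2^p$-complete, by a theorem of Eiter and Gottlob on minimal models~\cite{EG}. The criterion as a whole can nevertheless be decided with an NP oracle.

Earlier hardness results for neural codes concern other properties. Being locally good is undecidable and being locally great is NP-hard~\cite{CFS}, and convexity is $\exists\mathbb R$-hard~\cite{KLR}. Recent work on canonical forms describes their behavior under intersection completion~\cite{GKS} and enumerates them for codes of bounded weight~\cite{Ribas}. We know of no earlier lower bound for max-intersection-completeness. Our proof of (4) borrows Horn strengthenings from Selman and Kautz~\cite{SK}, elimination by counterexamples from Valiant~\cite{Valiant}, and random isolation from~\cite{MVV,VV}.

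\subsection*{Outline}
Section~\ref{sec:background} collects background, and Section~\ref{sec:main} states our results in full. Sections~\ref{sec:CF}, \ref{sec:factor}, and~\ref{sec:gens} give the proofs for canonical forms, factor complexes, and generating sets, respectively.

\section{Background}\label{sec:background}

We use the notation of~\cite{RMS}; in particular, $\subset$ allows equality. A code satisfies $\emptyset\ne C\subsetneq 2^{[n]}$, its complement is $C'=2^{[n]}\sm C$, and $\Delta(C)$ is the complex of all subsets of codewords. We identify sets with their indicator vectors, and we allow any finite set of neurons in place of $[n]$.

\subsection{Pseudomonomials and consensus}
Write $x_\sigma=\prod_{i\in\sigma}x_i\in\mathbb F_2[x_1,\dots,x_n]$. A \emph{pseudomonomial} is a product
\[
\phi=x_{\sigma_\phi}\prod_{j\in\tau_\phi}(1-x_j),\qquad \sigma_\phi\cap\tau_\phi=\emptyset .
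\]
It is nonzero at $c$ exactly when $\sigma_\phi\subset c$ and $\tau_\phi\cap c=\emptyset$. The \emph{neural ideal} $J_C$ is generated by the pseudomonomials of degree $n$ that vanish on $C$. Each pseudomonomial is the sum of its pseudomonomial multiples of degree $n$. It follows that a pseudomonomial lies in $J_C$ exactly when it vanishes on $C$, and that a set of pseudomonomials generates $J_C$ exactly when its zero set is $C$.

The \emph{canonical form} $\CF(J_C)$ consists of the pseudomonomials of $J_C$ that are minimal under divisibility. It generates $J_C$, and its monomials are the $x_N$ with $N$ a minimal nonface of $\Delta(C)$~\cite{ring}.

Two pseudomonomials are \emph{opposed at $i$} if $x_i$ divides one and $1-x_i$ divides the other. When they are opposed at exactly one index, their \emph{consensus} is formed by deleting these two factors and taking the least common multiple. We use the classical consensus theorem~\cite{Quine}; see also~\cite[Chapter~3]{CH}.

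\begin{lemma}\label{lem:consensus}
Let $G$ be a set of pseudomonomials with zero set $C$. Then $\CF(J_C)$ consists of the divisibility-minimal members of the closure of $G$ under consensus.
\end{lemma}

\subsection{Factor complexes and polar complexes}
To an interval $[c,d]=\{w\mid c\subset w\subset d\}$ associate the set
\[
F[c,d]=d\cup\overline{[n]\sm c}\ \subset\ [n]\cup\overline{[n]}.
\]
By~\cite[Theorem~3.3]{RMS}, the following are equivalent: $[c,d]$ is a maximal interval of $C$; the set $F[c,d]$ is a facet of the \emph{factor complex} $\fC(C)$; and $x_c\prod_{j\notin d}(1-x_j)\in\CF(J_{C'})$. Every facet arises in this way. Listing the facets of $\fC(C)$ thus amounts to giving the primary decomposition of $J_C$, while listing those of $\fC(C')$ amounts to giving $\CF(J_C)$.

The \emph{polar complex} $\pC(C)$ of~\cite{GJS} has minimal nonfaces $\sigma_\phi\cup\overline{\tau_\phi}$ for $\phi\in\CF(J_C)$. It contains $\fC(C)$ by~\cite[Proposition~5.2]{RMS}.

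\begin{example}\label{ex:code}
Let $C=\{\emptyset,2,3,12,13,23\}$. Then $\CF(J_C)=\{x_1x_2x_3,\ x_1(1-x_2)(1-x_3)\}$. The maximal intervals are $[\emptyset,23]$, $[2,12]$, and $[3,13]$, so the facets of $\fC(C)$ are $23\bar1\bar2\bar3$, $12\bar1\bar3$, and $13\bar1\bar2$.
\end{example}

\subsection{Hardness assumptions}\label{sec:hyp}
Each of the following hypotheses is asserted for every $\varepsilon>0$.
\begin{itemize}
\item \emph{SETH}~\cite{IP}. For some $h$, satisfiability of CNF formulas with $r$ variables and at most $h$ literals per clause cannot be decided in time $O(2^{(1-\varepsilon)r})$.
\item \emph{The OV hypothesis.} Given two lists of $L$ subsets of $[d]$, one cannot decide in time $L^{2-\varepsilon}d^{O(1)}$ whether some set in the first is disjoint from some set in the second. This follows from SETH~\cite{Williams}.
\item \emph{The $\forall\forall\exists$-OV hypothesis}~\cite{BC}. Given three lists of $L$ subsets of $[d]$, one cannot decide in time $L^{3-\varepsilon}d^{O(1)}$ whether for all $P$ in the first and $Q$ in the second, some $N$ in the third satisfies $P\cap Q\cap N=\emptyset$.
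\end{itemize}

The class $\PNP$ consists of the problems solvable in polynomial time with an NP oracle. A \emph{randomized reduction} is a randomized polynomial-time map that always sends no-instances to no-instances, and sends each yes-instance to a yes-instance with probability at least $3/4$. Algorithms may assume that their input is of the stated kind; for instance, they need not verify that a list is a canonical form.

\section{Main results}\label{sec:main}

We begin by restating the criterion of~\cite{RMS} in a form that applies to any generating set.

\begin{definition}
Let $\phi\in J_C$ be a pseudomonomial. An \emph{anchor} of $\phi$ is a neuron $i\in\tau_\phi$ that belongs to every maximal codeword containing $\sigma_\phi$.
\end{definition}

\begin{lemma}\label{lem:anchor}
Let $G$ be a set of pseudomonomials generating $J_C$. Then $C$ is max-intersection-complete if and only if every non-monomial in $G$ has an anchor.
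\end{lemma}

For $G=\CF(J_C)$ this is~\cite[Theorem~1.1]{RMS}, with associated primes translated into maximal codewords.

\begin{proof}
$(\Rightarrow)$ Let $\phi\in G$ be a non-monomial. If no maximal codeword contains $\sigma_\phi$, every element of $\tau_\phi$ is an anchor. Otherwise, the intersection $c$ of those that do is a codeword. As $\phi(c)=0$, the set $c$ meets $\tau_\phi$, and any common element is an anchor.

$(\Leftarrow)$ Suppose that $\phi\in G$ is nonzero at an intersection $c$ of maximal codewords. Each of these codewords contains $\sigma_\phi$, so $\phi$ is not a monomial. An anchor of $\phi$ then lies in $c\cap\tau_\phi$, a contradiction.
\end{proof}

\begin{example}[Example~\ref{ex:code}, continued]\label{ex:code2}
The maximal codewords containing $1$ are $12$ and $13$. So $x_1(1-x_2)(1-x_3)$ has no anchor, and $C$ is not max-intersection-complete.
\end{example}

From now on, \emph{recognition} means deciding whether $C$ is max-intersection-complete. We keep the notation $n,k,m,\varepsilon$ of Theorem~\ref{thm:intro}, which is contained in the theorems below.

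\begin{theorem}[Canonical forms]\label{thm:CF}
\leavevmode
\begin{enumerate}[(1)]
\item Recognition from $\CF(J_C)$ and the maximal codewords is possible in time $km\,n^{O(1)}$. Under the OV hypothesis, it is impossible in time $(k+m)^{2-\varepsilon}n^{O(1)}$.
\item Recognition from $\CF(J_C)$ is possible in time $m^3n^{O(1)}$. Under the $\forall\forall\exists$-OV hypothesis, it is impossible in time $m^{3-\varepsilon}n^{O(1)}$.
\end{enumerate}
Both lower bounds hold for codes with $|\tau_\phi|\le2$ for all $\phi\in\CF(J_C)$.
\end{theorem}

The number $2$ cannot be lowered, since codes with all $|\tau_\phi|\le1$ are intersection-complete~\cite[Theorem~1.9]{signatures}. Algorithm~1 of~\cite{RMS} also names $C$ among its inputs, but never reads it. As in the introduction of~\cite{RMS}, we do not include a list of all codewords in the input.

\begin{theorem}[Factor complexes]\label{thm:factor}
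Recognition from the $f$ facets of $\fC(C)$ is coNP-complete, even for codes with $\pC(C)=\fC(C)$. It is possible in time $2^{\min(k,n)}(fn)^{O(1)}$. Under SETH, recognition of general codes from this input is possible neither in time $2^{(1-\varepsilon)k}(fn)^{O(1)}$ nor in time $2^{(1-\varepsilon)n}(fn)^{O(1)}$.
\end{theorem}

A \emph{prime-set} of a complex on $[n]\cup\overline{[n]}$ is a set $\overline B\subset\overline{[n]}$ such that $[n]\cup\overline B$ is not a face. By a \emph{first-order criterion} on such a complex we mean a single sentence, independent of $n$, built from Boolean connectives, equality, the relations $i\in F$ and $\bar i\in F$, and quantifiers over neurons $i$ and over facets or minimal prime-sets $F$. Condition (2) of~\cite[Theorem~3.7]{RMS} is a first-order criterion on $\fC(C')$.

\begin{theorem}[The complement is necessary]\label{thm:FO}
No first-order criterion on $\fC(C)$, and none on $\pC(C)$, characterizes the max-intersection-complete codes $C$.
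\end{theorem}

\begin{remark}
Intersection-completeness does have a first-order criterion on $\fC(C)$. The intersections of a member of $[c_1,d_1]$ with a member of $[c_2,d_2]$ form the interval $[c_1\cap c_2,d_1\cap d_2]$. So it suffices to require, for any two maximal intervals, that this interval lie in a maximal interval.
\end{remark}

\begin{theorem}[Generating sets]\label{thm:gens}
Recognition from a set $G$ of pseudomonomials generating $J_C$ is in $\PNP$. For generators of degree at most two it is in $\mathrm P$. For generators of degree at most three it is $\PNP$-hard under randomized reductions.
\end{theorem}

\section{Canonical forms and maximal codewords}\label{sec:CF}

A reduction to recognition must output the entire canonical form, which can be far larger than the generating set one starts from. We avoid this growth by using generators that have no consensus.

\subsection{Codes from three antichains}
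Let $\cA,\cB,\cN$ be antichains of subsets of a finite set $X$, not all empty. Assume that $\emptyset\notin\cN$ and that no member of $\cA\cup\cB$ contains a member of $\cN$. Let $\Delta$ be the complex on $X$ with minimal nonfaces $\cN$. With two new neurons $\alpha$ and $\beta$, define $C(\cA,\cB,\cN)$ to be the zero set of
\begin{equation}\label{eq:three}
x_A(1-x_\alpha)(1-x_\beta)\ \ (A\in\cA),\qquad
x_Bx_\alpha x_\beta\ \ (B\in\cB),\qquad
x_N\ \ (N\in\cN).
\end{equation}

\begin{lemma}\label{lem:three}
The list~\eqref{eq:three} is the canonical form of $C(\cA,\cB,\cN)$. This code is max-intersection-complete if and only if $A\cup B\notin\Delta$ for all $A\in\cA$ and $B\in\cB$.
\end{lemma}

\begin{proof}
No member of~\eqref{eq:three} divides another, and any two are opposed either nowhere or at both $\alpha$ and $\beta$. The first claim follows from Lemma~\ref{lem:consensus}.

Suppose that $A\cup B$ lies in a facet $F$ of $\Delta$. Then $F\cup\{\alpha\}$ and $F\cup\{\beta\}$ are codewords, and they are maximal because $B\subset F$. Their intersection $F$ is not a codeword because $A\subset F$.

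Suppose instead that no $A\cup B$ lies in $\Delta$, and let $M$ be a maximal codeword containing some $A\in\cA$. As $M\cap X\in\Delta$, the set $M$ contains no member of $\cB$. So $M\cup\{\alpha\}$ is a codeword, and $\alpha\in M$. Thus $\alpha$ is an anchor of every non-monomial in~\eqref{eq:three}, and Lemma~\ref{lem:anchor} applies.
\end{proof}

\begin{example}[Example~\ref{ex:code2}, continued]
Our running example is $C(\cA,\cB,\cN)$ with $X=\{1\}$, $\cA=\cB=\{\{1\}\}$, $\cN=\emptyset$, $\alpha=2$, and $\beta=3$.
\end{example}

\subsection{Proof of Theorem~\ref{thm:CF}}
We may assume that $\varepsilon<1$.

\begin{proof}[Proof of (1)]
Comparing each element of $\CF(J_C)$ with each maximal codeword finds all anchors in time $km\,n^{O(1)}$. This is the method of Algorithm~1 in~\cite{RMS}.

For the lower bound, take two lists of $L$ subsets of $[d]$. Let $s\ge1$ be least with $\binom{2s}{s}\ge L$, so that $\binom{2s}s\le4L$ and $s=O(\log L)$. Let $X$ be the disjoint union of $[d]$ and two sets $Y,Z$ of size $2s$. Allowing repetitions, write the first list as $(P_S)$ and the second as $(Q_T)$, where $S$ and $T$ range over the $s$-subsets of $Y$ and $Z$, respectively. Put
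\[
\cA=\{S\cup P_S\}_S,\qquad \cB=\{T\}_T,\qquad
\cN=\binom{Z}{s+1}\cup\{T\cup\{i\}\mid T\in\cB,\ i\in Q_T\}.
\]
These are antichains. Every member of $\cN$ has size $s+1$ and meets $Z$, so none lies in a member of $\cA\cup\cB$. The set $S\cup P_S\cup T$ is in $\Delta$ exactly when $P_S\cap Q_T=\emptyset$. By Lemma~\ref{lem:three}, the code $C(\cA,\cB,\cN)$ is max-intersection-complete exactly when the lists have no disjoint pair.

It remains to list the maximal codewords. A codeword has at most $s$ elements in $Z$. If it has fewer, it lies in a set
\[
T'\cup Y\cup[d]\cup\{\alpha,\beta\},\qquad T'\subset Z,\ |T'|=s-1.
\]
Otherwise it lies in a set
\[
T\cup Y\cup([d]\sm Q_T)\cup\{\gamma\},\qquad T\in\cB,\ \gamma\in\{\alpha,\beta\}.
\]
The displayed sets are pairwise incomparable codewords, so they are the maximal codewords. Hence $k\le12L$, $m\le4(d+3)L$, and $n=d+4s+2$, and both input lists can be written in time $Ln^{O(1)}$. Recognition in time $(k+m)^{2-\varepsilon}n^{O(1)}$ would therefore solve the original problem in time $L^{2-\varepsilon/2}d^{O(1)}$.
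\end{proof}

\begin{proof}[Proof of (2)]
The upper bound is the usual test for a cone point of a link. A neuron $i\in\tau_\phi$ fails to be an anchor if and only if $\sigma_\phi\cup(N\sm\{i\})\in\Delta(C)$ for some minimal nonface $N\ni i$. Indeed, a maximal codeword containing this set omits $i$. Conversely, if a maximal codeword $M\supset\sigma_\phi$ omits $i$, then $M\cup\{i\}$ contains such an $N$. The minimal nonfaces are listed in $\CF(J_C)$, so each pair $(\phi,N)$ can be checked in time $mn^{O(1)}$.

For the lower bound, take three lists of $L$ subsets of $X=[d]$. Let $\cA$ and $\cB$ consist of the complements of the sets in the first and second lists, and let $\cN$ be the third list. The question is whether every $A\cup B$ contains a member of $\cN$, and we may assume $\emptyset\notin\cN$. Delete the nonminimal members of each family, and the members of $\cA$ and $\cB$ that contain a member of $\cN$. This takes time $O(L^2d)$ and preserves the answer. By Lemma~\ref{lem:three}, we obtain an equivalent instance of recognition with $m\le3L$ and $n=d+2$.
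\end{proof}

\section{The factor complex without the complement}\label{sec:factor}

We give two encodings of a CNF formula $\psi$ in variables $v_1,\dots,v_r$. The first has few maximal codewords and the second has few neurons. We assume that the clauses are nonempty, that none contains a variable together with its negation, and that none contains another.

\subsection{Few maximal codewords}
Assume also that every assignment with at most one zero falsifies $\psi$, and that $r\ge2$. Adding two new variables, each with a negative unit clause, achieves this without affecting satisfiability.

We use the standard device of giving each variable two copies, one for each sign. Take neurons $u_i,w_i,p_i$ for $i\in[r]$, and let $W$ be the set of all $u_i$ and $w_i$. For an assignment $v$, let $c_v=\bigcup_{v_i=1}\{u_i,w_i\}$. For each clause $K$ and each $i\in[r]$, define
\begin{align*}
Q_K&=\big[\,\{w_i\mid \neg v_i\in K\},\ W\sm\{u_i\mid v_i\in K\}\,\big],\\
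E_i&=[M_i\sm\{p_i\},\,M_i],\qquad\text{where } M_i=(W\sm\{u_i,w_i\})\cup\{p_i\}.
\end{align*}
Let $C_\psi$ be the union of these intervals.

\begin{lemma}\label{lem:fewmax}
The code $C_\psi$ has $r+1$ maximal codewords, and is max-intersection-complete if and only if $\psi$ is unsatisfiable. Moreover, $\pC(C_\psi)=\fC(C_\psi)$, and the facets of this complex are the sets $F(Q_K)$ and $F(E_i)$.
\end{lemma}

\begin{proof}
We have $c_v\in Q_K$ exactly when $v$ falsifies $K$. By our assumption, $W$ and each $M_i\sm\{p_i\}$ lie in some $Q_K$. Consequently $c\cap W$ lies in some $Q_K$ for every codeword $c$. The maximal codewords are $W,M_1,\dots,M_r$, and their intersections are the $M_i$ and all the $c_v$. Since $c_v\in C_\psi$ exactly when $v$ falsifies $\psi$, the first sentence follows.

Let $H$ be a face of $\pC(C_\psi)$. If $\sigma\cup\overline\tau\subset H$ with $\sigma\cap\tau=\emptyset$, then $x_\sigma\prod_{j\in\tau}(1-x_j)$ is divisible by no element of the canonical form. So some codeword contains $\sigma$ and avoids $\tau$. We apply this observation in two cases.

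Suppose that $p_i\in H$ for some $i$. The only codeword containing $p_i$ is $M_i$. Applying the observation to $\{p_i,\lambda\}$ for each $\lambda\in H\sm\{\bar p_i\}$ gives $H\subset F[M_i,M_i]\cup\{\bar p_i\}=F(E_i)$.

Suppose that $H$ contains no $p_i$. Some codeword $c$ contains every $u_i\in H$ and avoids every $w_i$ with $\bar w_i\in H$. Choose $K$ with $c\cap W\in Q_K$. The vertices missing from $F(Q_K)$ are the $p_i$, the $u_i$ with $v_i\in K$, and the $\bar w_i$ with $\neg v_i\in K$. None of them is in $H$, so $H\subset F(Q_K)$.

Thus every face of $\pC(C_\psi)$ lies in one of the listed faces of its subcomplex $\fC(C_\psi)$. Finally, the listed intervals are pairwise incomparable: no clause contains another, only $E_i$ contains $M_i$, and $|Q_K|\ge2^r>|E_i|$.
\end{proof}

\subsection{Few neurons}

\begin{lemma}\label{lem:fewneurons}
Fix $\delta>0$ and $h$. Given $\psi$ with at most $h$ literals per clause, one can list in polynomial time the facets of $\fC(C)$ for a code $C$ on at most $(1+\delta)r+O(1)$ neurons that is max-intersection-complete if and only if $\psi$ is unsatisfiable.
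\end{lemma}

\begin{proof}
Let $b$ be a large even number. Following Graham and Sloane~\cite{GS}, sort the $b/2$-subsets of $[b]$ by their sums modulo $b$. Distinct sets $S,S'$ in one class satisfy $|S\sm S'|\ge2$, and some class has at least $2^b/(b(b+1))$ members. Choose in it a family $\cS$ of size $2^s$, where $s=\lfloor b-\log_2(b(b+1))\rfloor$. Fix $b$ large enough that $s\ge1$ and $b/s\le1+\delta$.

After adding at most $2s$ unused variables, divide the variables into $t\ge2$ groups of size $s$. Give each group a block of $b$ neurons, and encode its assignments bijectively by the members of $\cS$. Let $C$ be the union of the following intervals, in which blocks that are not mentioned are unrestricted:
\begin{enumerate}[(I)]
\item one given block is a subset of $S\cap S'$, for given distinct $S,S'\in\cS$;
\item one given block is full, and another equals a given $S\in\cS$;
\item for a given clause, the blocks holding its variables equal given members of $\cS$ whose assignments falsify it.
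\end{enumerate}
There are polynomially many such intervals, because $b$ and $h$ are fixed.

Their pseudomonomials generate $J_{C'}$. Within a block, two of them are opposed either nowhere or at two or more neurons. Indeed, a full block exceeds any subset of a member of $\cS$ by at least $b/2\ge2$ neurons, and a member of $\cS$ has at least two elements outside any other member, hence outside any $S\cap S'$. So no consensus exists. By Lemma~\ref{lem:consensus}, the maximal intervals of $C$ are the inclusion-maximal intervals in our list, which gives the facets.

Consider the sets that equal a member of $\cS$ in one block and are full elsewhere. They are pairwise incomparable, they lie in $C$ by (II), and every codeword lies in one of them. So they are the maximal codewords. In an intersection of them, each block is full, or a member of $\cS$, or a subset of some $S\cap S'$, and not all blocks are full. Such a set lies in an interval of type (I) or (II) precisely when some block is not a member of $\cS$. The remaining intersections are exactly the encodings of assignments. By (III), an encoding lies in $C$ exactly when its assignment falsifies $\psi$.
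\end{proof}

\subsection{Proofs of Theorems~\ref{thm:factor} and~\ref{thm:FO}}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
From the facets we can test membership in $C$ and list the maximal codewords, which are the maximal sets among the tops of the maximal intervals. A family of maximal codewords whose intersection is not in $C$ is therefore a checkable certificate, and recognition is in coNP. We can try all $2^k-1$ nonempty families. Alternatively, we can test each of the at most $2^n$ non-codewords for being the intersection of the maximal codewords above it. These are the brute-force methods of~\cite[Section~6]{RMS}.

Lemma~\ref{lem:fewmax} gives coNP-hardness. It turns a formula in $r$ variables into a code with $k\le r+3$, so it also gives the lower bound in $k$. For the lower bound in $n$, apply Lemma~\ref{lem:fewneurons} with $\delta=\varepsilon<1$. A recognition algorithm of the stated speed would decide satisfiability in time $2^{(1-\varepsilon^2)r}r^{O(1)}$ for every fixed $h$, contradicting SETH.
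\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FO}]
For $z\in\{0,1\}^\ell$ with $\ell\ge3$, express each equation
\[
v_i+v_{i+1}\equiv z_i\pmod 2,\qquad i\in\mathbb Z/\ell,
\]
by two clauses with two literals each. Add two new variables with negative unit clauses, and call the result $\psi_z$. It is unsatisfiable exactly when $\sum z_i$ is odd.

By Lemma~\ref{lem:fewmax}, the complex $\fC(C_{\psi_z})=\pC(C_{\psi_z})$ involves $3\ell+6$ neurons and has $3\ell+4$ facets. The facets can be indexed so that each relation $i\in F$ or $\bar i\in F$ depends on at most one bit of $z$. No facet contains all the neurons, so the only minimal prime-set is $\emptyset$.

Suppose that a first-order criterion exists. Replace its quantifiers by AND and OR gates of unbounded fan-in. We obtain circuits of constant depth and size $\ell^{O(1)}$ that compute the parity of $z$. No such circuits exist~\cite{Ajtai,FSS}.
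\end{proof}

\section{Arbitrary generating sets}\label{sec:gens}

In this section we prove Theorem~\ref{thm:gens}.

\subsection{The upper bounds}
The consensus of two pseudomonomials of degree at most two again has degree at most two, and there are $O(n^2)$ such pseudomonomials. In degree two, therefore, Lemma~\ref{lem:consensus} yields $\CF(J_C)$ in polynomial time, and Theorem~\ref{thm:CF} applies.

\begin{lemma}\label{lem:upper}
Recognition from any pseudomonomial generating set $G$ is in $\PNP$.
\end{lemma}

\begin{proof}
For each non-monomial $\phi\in G$ we maintain a set $T_\phi\subset\tau_\phi$ that contains all anchors of $\phi$. Initially $T_\phi=\tau_\phi$. We repeat the following round.

If some $T_\phi$ is empty, answer no, as Lemma~\ref{lem:anchor} permits. Otherwise let $H$ consist of the sets $c$ at which all monomials of $G$ vanish and which obey all the rules
\[
\sigma_\phi\subset c\ \Longrightarrow\ T_\phi\subset c .
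\]
Every generator vanishes on $H$, so $H\subset C$. We can test in polynomial time whether a set lies in a member of $H$: close it under the rules, and evaluate the monomials. We may therefore ask the NP oracle whether some codeword lies in no member of $H$.

If there is none, then every maximal codeword belongs to $H$, because $H\subset C$. Every element of every $T_\phi$ is then an anchor, and we answer yes.

If there is one, use the oracle to find it and to extend it, neuron by neuron, to a facet $M$ of $\Delta(C)$. Then $M$ is a maximal codeword outside $H$. The monomials of $G$ vanish at $M$, so $\sigma_\phi\subset M$ and $T_\phi\not\subset M$ for some $\phi$. Replace $T_\phi$ by $T_\phi\cap M$, which discards no anchor.

Each round that gives no answer shrinks some $T_\phi$, so there are at most $n|G|+1$ rounds.
\end{proof}

\subsection{The construction}
The following problem is $\PNP$-complete~\cite{Krentel}: given a satisfiable Boolean formula $\psi(v_1,\dots,v_r)$ with lexicographically largest satisfying assignment $a$, decide whether $a_r=1$. (To ensure satisfiability, add a most significant variable $v_0$ and accept the assignments that satisfy $v_0\wedge\psi$ or are identically zero.)

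We build a code in which each codeword carries a satisfying assignment. A codeword whose assignment leaves $a$ too early will be contained in one that corrects the first error. If $a_r=0$, two codewords carrying $a$ remain maximal, and their intersection is missing.

Choose weights $\omega_1,\dots,\omega_r\in[4r^2]$ independently and uniformly, and put $\omega(v)=\sum\omega_iv_i$. List the pairs $(j,\ell)\in[r]\times[4r^3]$ by increasing $j$ and, for equal $j$, by decreasing $\ell$. Number them $1,\dots,P-1$, and call these numbers \emph{positions}. For the position $p$ of $(j,\ell)$, put $j(p)=j$, and call $v$ \emph{admissible at $p$} if $\psi(v)=1$, $v_j=1$, and $\omega(v)=\ell$. Add a last position $P$ with $j(P)=r+1$, at which the admissible assignments are all the satisfying ones.

For each $p\in[P]$, take a polynomial-size circuit of binary AND gates and NOT gates that tests admissibility at $p$. Let $R_p$ contain one neuron for each of its inputs and gates. The other neurons are $g_0,\dots,g_P$, the neurons $b_i,e_i$ for $i\in[r-1]$, and $\alpha,\beta$. There is no neuron $e_r$. We write a neuron and its variable with the same letter. Let $C$ be the zero set of the following pseudomonomials, all of degree at most three.
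\begin{enumerate}[(G1)]
\item $g_0$ and $1-g_P$; and $g_{p-1}(1-u)$ and $u(1-g_p)$ for all $p\in[P]$ and $u\in R_p$.
\item For each $p$ and each gate $u\in R_p$:
\[
\begin{array}{ll}
u(1-u'),\quad u(1-u''),\quad u'u''(1-u)&\text{if }u=u'\wedge u'',\\
uu'(1-g_{p-1}),\quad g_p(1-u)(1-u')&\text{if }u=\neg u',\\
g_p(1-u)&\text{in addition, if $u$ is the output.}
\end{array}
\]
\item For each $p$ and each $i\in[r-1]$, with $u$ the $i$th input in $R_p$:
\[
\begin{array}{ll}
b_iu(1-g_{p-1}),\quad g_p(1-b_i)(1-u),\quad g_pe_i(1-u)&\text{if }i<j(p),\\
g_p(1-g_{p-1})(1-b_i),\quad g_p(1-g_{p-1})e_i&\text{if }i=j(p),\\
g_p(1-g_{p-1})(1-b_i),\quad g_p(1-g_{p-1})(1-e_i)&\text{if }i>j(p).
\end{array}
\]
\item $g_{P-1}(1-\alpha)$, \ $g_{P-1}(1-\beta)$, \ $(1-\alpha)(1-\beta)$, \ and $\alpha\beta(1-g_{P-1})$.
\end{enumerate}
This list can be written in polynomial time.

\begin{lemma}\label{lem:words}
A set $c$ is a codeword if and only if, for some position $p$ and some $v$ admissible at $p$, the following hold.
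\begin{enumerate}[(a)]
\item We have $g_q\in c$ exactly when $q\ge p$. The set $c$ avoids $R_q$ for $q<p$, contains $R_q$ for $q>p$, and records on $R_p$ the evaluation of the circuit at $v$.
\item For $i\in[r-1]$: if $i<j(p)$, then $b_i=1-v_i$ and $e_i\le v_i$; if $i=j(p)$, then $b_i=1$ and $e_i=0$; and if $i>j(p)$, then $b_i=e_i=1$.
\item The set $c$ contains both of $\alpha,\beta$ if $p<P$, and exactly one of them if $p=P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The generators (G1) say that $g_0=0$, $g_P=1$, and $g_{q-1}\le u\le g_q$ for $u\in R_q$. So there is a unique $p$ with $g_{p-1}=0$ and $g_p=1$, and for $q\ne p$ all neurons of $R_q\cup\{g_{q-1},g_q\}$ take the same value. Each generator in (G2) or (G3) belonging to $q$ has factors $u$ and $1-u'$ with $u,u'$ in this set, and hence vanishes. Those belonging to $p$ say that $R_p$ holds an accepting evaluation and that (b) holds. Finally, (G4) is equivalent to (c).
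\end{proof}

We call $p$ and $v$ the position and the assignment of $c$.

\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:no}
If $a_r=0$, then $C$ is not max-intersection-complete, for any choice of weights.
\end{lemma}

\begin{proof}
There are two codewords with position $P$, assignment $a$, and $e_i=a_i$ for all $i\in[r-1]$. Write them as $E\cup\{\alpha\}$ and $E\cup\{\beta\}$. By (c), $E\notin C$, so it suffices to show that both are maximal.

Let $c\supset E$ be a codeword with position $p$ and assignment $v$, and let $j=j(p)$. We claim that $v_i=a_i$ for all $i<\min(j,r)$. If $a_i=1$, then $e_i\in c$, and (b) gives $v_i=1$. If $a_i=0$, then $b_i\in c$, and (b) gives $v_i=0$.

Suppose that $p<P$. Then $v_j=1$, so $a_j=1$ by the maximality of $a$. Hence $j<r$ and $e_j\in E\subset c$, contrary to (b). Thus $p=P$, and $v$ agrees with $a$ in the first $r-1$ places. As $a$ is largest and $a_r=0$, we get $v=a$. So $c$ is one of the two given codewords.
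\end{proof}

\begin{lemma}\label{lem:yes}
If $a_r=1$, then $C$ is max-intersection-complete with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $I=\{j\mid a_j=1\}$. For $j\in I$, let $V_j$ be the set of satisfying assignments that agree with $a$ in the first $j$ places. It contains $a$ and does not depend on the weights.

We use the isolation argument of~\cite{MVV}. Once all weights other than $\omega_i$ are fixed, there is at most one value of $\omega_i$ for which two heaviest members of $V_j$ differ in place $i$. So $V_j$ has more than one heaviest member with probability at most $r/(4r^2)$. With probability at least $3/4$, therefore, every $V_j$ has a unique heaviest member $v^j$. Assume that this is so.

For $j\in I$, let $p_j$ be the position of $(j,\omega(v^j))$. Let $D_j$ be the largest codeword with position $p_j$ and assignment $v^j$, namely the one with $e_i=a_i$ for all $i<j$. We claim the following.
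\begin{itemize}
\item[($\star$)] If a codeword $c$ has position $p>p_j$, and its assignment agrees with $a$ in the first $j-1$ places, then every neuron of $c$ other than $e_j$ lies in $D_j$.
\end{itemize}
Indeed, $D_j$ contains $\alpha$, $\beta$, and all $g_q$ and $R_q$ with $q\ge p$. It contains all $b_i$ with $i\ge j$ and all $e_i$ with $i>j$. For $i<j\le j(p)$, both codewords have $b_i=1-a_i$, while $e_i\le a_i$ in $c$ and $e_i=a_i$ in $D_j$. This proves ($\star$). For $j=r$, its conclusion is simply $c\subset D_r$.

Next we show that every codeword $c$ lies in some $D_j$. Let $p$ and $v$ be its position and assignment. There are three cases.
\begin{enumerate}[(1)]
\item The assignment $v$ first differs from $a$ at a place $j<j(p)$. Then $a_j=1$, $v_j=0$, and $p>p_j$. By (b), $c$ does not contain a neuron $e_j$. So $c\subset D_j$ by ($\star$).
\item We have $p=P$ and $v=a$. As $r\in I$, ($\star$) gives $c\subset D_r$.
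\item We have $p<P$, and $v$ agrees with $a$ before place $j=j(p)$. As $v_j=1$, we get $a_j=1$ and $v\in V_j$. If $v=v^j$, then $p=p_j$ and $c\subset D_j$. Otherwise $\omega(v)<\omega(v^j)$, so $p>p_j$. Again $c$ does not contain a neuron $e_j$, and ($\star$) gives $c\subset D_j$.
\end{enumerate}

The maximal codewords are therefore among the $D_j$. For $j<t$ in $I$, we have $e_j\notin D_j$, and so ($\star$) gives $D_j\cap D_t=D_t\sm\{e_j\}$. Hence an intersection of sets $D_j$, with largest index $t$, is obtained from $D_t$ by deleting some neurons $e_j$ with $j<t$. By Lemma~\ref{lem:words}, it is a codeword.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gens}]
The upper bounds are Lemma~\ref{lem:upper} and the paragraph before it. By Lemmas~\ref{lem:no} and~\ref{lem:yes}, the map from $\psi$ to the list (G1)--(G4) is a randomized reduction from a $\PNP$-complete problem to recognition in degree at most three.
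\end{proof}

\begin{remark}
Randomness enters only to make the assignments $v^j$ unique. We do not know whether recognition from a generating set is $\PNP$-hard under deterministic many-one reductions.
\end{remark}

\end{document}
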